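\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\mre}{Re}
\DeclareMathOperator{\mri}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{{\rm i}}
\newcommand{\cA}{{\mathcal A}}

\title{The Minimal Pseudospectral Abscissa of a\\ Quadratic Matrix Polynomial for Small Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For a real parameter-dependent quadratic matrix polynomial with invertible leading coefficient, the minimal $\epsilon$-pseudospectral abscissa is compared with the minimal spectral abscissa as $\epsilon\to0$. Suppose that the spectral abscissa has a unique, non-degenerate minimizer, where the largest multiplicity of a rightmost eigenvalue is $N$. The gap between the two minima is then shown to be asymptotic to an explicit constant times $\epsilon^{2/(N+1)}$, whereas staying at the spectral minimizer costs order $\epsilon^{1/N}$. At every robust minimizer, the $N$-fold eigenvalues split asymptotically along the zeros of a Chebyshev polynomial of the second kind. Minimization over all real symmetric damping matrices, where these hypotheses fail in general, is treated separately. For all positive definite mass and stiffness matrices of size $n$, the gap has exact order $\epsilon^{2/(2m+1)}$. The integer $m$ depends only on the undamped frequencies, and takes each of the values $3,\dots,n$ on an open set. Under a generic non-resonance condition the constant is also determined, in terms of a minimal Schatten quasi-norm.
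\end{abstract}

\section{Introduction}

We study how the optimal value of a pseudospectral abscissa minimization problem depends on the tolerance $\epsilon$. In damping optimization, the minimal spectral abscissa gives the best decay rate of the nominal system. The minimal $\epsilon$-pseudospectral abscissa gives the best rate that can be guaranteed under modelling errors of size $\epsilon$. Their difference is the price of robustness.

We use the setting of Mehrmann and Mengi \cite{MM}. Let $P(\lambda)=\lambda^2M+\lambda C+K$ have $n\times n$ coefficients, and fix nonnegative weights $w=(w_m,w_c,w_k)\neq0$. The \emph{$\epsilon$-pseudospectrum} $\Lambda_\epsilon(P)$ consists of the eigenvalues of all polynomials $P(\lambda)+w_m\lambda^2\Delta M+w_c\lambda\Delta C+w_k\Delta K$ with complex perturbations satisfying $\|[\Delta M\ \Delta C\ \Delta K]\|_2\le\epsilon$. Equivalently,
\begin{equation}\label{eq:ps}
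\Lambda_\epsilon(P)=\{z\in\mathbb C\mid\sigma_{\min}(P(z))\le\epsilon\,p_w(|z|)\},\qquad
p_w(r):=\sqrt{w_m^2r^4+w_c^2r^2+w_k^2}.
\end{equation}
The \emph{$\epsilon$-pseudospectral abscissa} $\alpha_\epsilon(P)$ is the largest real part of a point of $\Lambda_\epsilon(P)$, and $\alpha_0(P)$ is the spectral abscissa. For a family $P(\cdot\,;\nu)$ we put
\[
\alpha^*_\epsilon:=\min_\nu\ \alpha_\epsilon(P(\cdot\,;\nu)),
\]
where $\nu$ ranges over the permissible parameter values. The algorithms of \cite{MM} compute $\alpha_\epsilon^*$ for one prescribed $\epsilon$. We ask how large $\alpha^*_\epsilon-\alpha^*_0$ is for small $\epsilon$, and what the optimal systems look like. The following is assumed throughout.

\begin{assumption}
The coefficient $M$ is invertible for every permissible parameter value.
\end{assumption}

For small $\epsilon\ge0$, the quantity $\alpha_\epsilon(P)$ is then jointly continuous in $\epsilon$ and $P$, being a maximum of spectral abscissas over a compact set of perturbations. At an eigenvalue $\mu$ we have
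\begin{equation}\label{eq:laurent}
P(z)^{-1}=(z-\mu)^{-N}\big(R+O(z-\mu)\big),\qquad R\ne0 .
\end{equation}
We call $N$ the \emph{index} and $R$ the \emph{leading Laurent coefficient} of $\mu$. By \eqref{eq:ps} and \eqref{eq:laurent}, for a fixed $P$ the difference $\alpha_\epsilon(P)-\alpha_0(P)$ has order $\epsilon^{1/N}$, where $N$ is the largest index of a rightmost eigenvalue, provided that $p_w$ does not vanish at these eigenvalues.

We show that optimizing the parameters again changes the exponent. At a unique, non-degenerate minimizer of the spectral abscissa, the gap $\alpha_\epsilon^*-\alpha_0^*$ is asymptotic to an explicit multiple of $\epsilon^{2/(N+1)}$, and the optimal eigenvalues form a Chebyshev pattern (Theorem~\ref{thm:nondeg}). Heuristically, spreading an $N$-fold eigenvalue vertically over a distance $h$ costs $h^2$, and reduces the effect of the perturbations to $\epsilon/h^{N-1}$. The main work is to prove that nothing does better, and to find the best way of spreading.

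We then fix positive definite $M$ and $K$ and minimize over all real symmetric $C$. Here the spectral minimizers need not be isolated, and their Jordan structures may differ. Let $\omega$ be the geometric mean of the undamped frequencies. Let $m$ be the least nilpotency index of a real matrix $E$ such that the singular values of $\omega I+E$ are these frequencies. We prove that $\alpha_\epsilon^*+\omega$ always has exact order $\epsilon^{2/(2m+1)}$. If no proper subcollection of the frequencies has geometric mean $\omega$, then
\[
\alpha^*_\epsilon=-\omega+(1+o(1))\,\frac{2m+1}{2n\omega}\,\Gamma\,\Big(\frac{\epsilon\,\omega\,p_w(\omega)}{2}\Big)^{2/(2m+1)},
\]
where $\Gamma$ is the minimum of $\tr R^{2/(2m+1)}$ over the spectral minimizers of index $2m$ (Theorem~\ref{thm:damp}).

For matrices, Burke, Lewis and Overton explained why multiple eigenvalues occur at minimizers of the spectral abscissa \cite{BLOa,BLOb}. They studied the limit $\epsilon\to0$ of pseudospectral abscissa minimization qualitatively in \cite{BLOc} and numerically in \cite{BLOd}. Ahmed and Mengi \cite{AM} expand $\alpha_\epsilon(P)$ for a fixed $P$ with simple eigenvalues. The bound $\alpha_0\ge-\omega$ for damped systems is due to Freitas and Lancaster \cite{FL}, and the case $n=2$ was recently revisited in \cite{AGZ}. The idea of splitting a multiple pole, because frequency offsets cost quadratically and a decay margin costs linearly, is used in \cite{EP} for a different objective, the precision of a sensor. We are not aware of an earlier determination of the order of $\alpha^*_\epsilon-\alpha^*_0$ at a defective minimizer, of its constant, or of the optimal eigenvalue pattern.

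\medskip\noindent
\textbf{Outline.} Section~\ref{sec:split} solves an extremal problem for one cluster of eigenvalues. Section~\ref{sec:nondeg} applies it to families with a non-degenerate minimizer. Section~\ref{sec:damp} treats damping optimization, including a result for positive semidefinite damping. Section~\ref{sec:lin} compares the polynomial problem with its linearization, and Section~\ref{sec:conc} lists what remains open.

\section{Splitting of a multiple eigenvalue}\label{sec:split}
In both of our applications, the cost of moving the eigenvalues of a cluster is linear in their horizontal displacements and quadratic in their vertical ones. In this section we find the least such cost that is compatible with robustness at level $\epsilon$. We write $\sigma_\ell(\cdot)$ for the $\ell$th largest singular value.

\subsection{A lower bound}
We start with a matrix inequality and its case of equality.

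\begin{lemma}\label{lem:chain}
Let $S$ be skew-Hermitian, and suppose that $US^jV=0$ for $0\le j\le N-2$. Let $g_\ell^{N+1}$, with $g_\ell>0$, be the nonzero singular values of $US^{N-1}V$. Then
\begin{equation}\label{eq:chain}
\|U\|_F^2+\|V\|_F^2+\tfrac12\|S\|_F^2\ \ge\ (N+1)\sum_\ell g_\ell^2 .
\end{equation}
If equality holds, there is an orthonormal family $f_{\ell j}$, $1\le j\le N$, such that
\begin{align*}
S&=\sum_\ell g_\ell\sum_{j=1}^{N-1}\big(f_{\ell,j+1}f_{\ell j}^*-f_{\ell j}f_{\ell,j+1}^*\big),\\
VV^*+U^*U&=\sum_\ell g_\ell^2\big(f_{\ell1}f_{\ell1}^*+f_{\ell N}f_{\ell N}^*\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal K_j$ be the column space of $[V\ SV\ \cdots\ S^{j-1}V]$, with $\mathcal K_0=\{0\}$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal K_j\ominus\mathcal K_{j-1}$. Put
\[
W_0=V,\qquad W_j=\Pi_{j+1}S\Pi_j\quad(1\le j<N),\qquad W_N=U\Pi_N .
\]
Since $S\mathcal K_{j-1}\subseteq\mathcal K_j$, we have $\Pi_{j+1}S^jV=W_j\Pi_jS^{j-1}V$ for $1\le j<N$. Since $U$ vanishes on $\mathcal K_{N-1}$, it follows that $US^{N-1}V=W_N\cdots W_0$. The matrices $W_j$ and $-W_j^*$, $1\le j<N$, are distinct blocks of $S$. Hence the left side of \eqref{eq:chain} is at least
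\begin{equation}\label{eq:amgm}
\sum_{j=0}^N\|W_j\|_F^2\ \ge\ (N+1)\sum_\ell\prod_{j=0}^N\sigma_\ell(W_j)^{2/(N+1)}\ \ge\ (N+1)\sum_\ell g_\ell^2 .
\end{equation}
The first step is the arithmetic-geometric mean inequality. The second is the standard consequence of Horn's inequalities that $\sum_\ell\sigma_\ell(W_N\cdots W_0)^r\le\sum_\ell\prod_j\sigma_\ell(W_j)^r$ for $r>0$; see \cite[Section 3.3]{HJ}.

Suppose that equality holds. Then $U=W_N$ and $S=\sum_{j=1}^{N-1}(W_j-W_j^*)$. As \eqref{eq:amgm} is valid for every factorization of $US^{N-1}V$ into $N+1$ factors, ours minimizes $\sum_j\|W_j\|_F^2$. Replace $(W_j,W_{j-1})$ by $(W_je^{-\tau Y},e^{\tau Y}W_{j-1})$ with $Y$ Hermitian, and differentiate at $\tau=0$. This gives $W_j^*W_j=W_{j-1}W_{j-1}^*$ for $1\le j\le N$.

Write $VV^*=\sum_\ell h_\ell^2f_{\ell1}f_{\ell1}^*$ with $h_\ell>0$ and orthonormal $f_{\ell1}\in\mathcal K_1$, and set $f_{\ell,j+1}=W_jf_{\ell j}/h_\ell$. By induction on $j$, the vectors $f_{\ell,j+1}$ are orthonormal and $W_j=\sum_\ell h_\ell f_{\ell,j+1}f_{\ell j}^*$. For $j\le N$ the vector $f_{\ell j}$ lies in the range of $\Pi_j$, so these vectors are orthogonal for different $j$ as well. Finally, $W_N\cdots W_0$ has the nonzero singular values $h_\ell^{N+1}$, so the $h_\ell$ are the $g_\ell$.
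\end{proof}

We also use the strict bounded real lemma \cite{PAJ}, in its version for complex matrices. It states that if all eigenvalues of $A$ have negative real part and $\sup_{\mre s\ge0}\|U(sI-A)^{-1}V\|_2<1$, then $A^*Y+YA+YVV^*Y+U^*U\prec0$ for some $Y\succ0$. After the similarity transformation by $Y^{1/2}$, we may take $Y=I$.

Now let $\epsilon\to0$ along a sequence, and let $P_\epsilon\to P$ coefficientwise. Let $\mu$ be a rightmost eigenvalue of $P$ with $p_w(|\mu|)>0$, index $N$ and leading Laurent coefficient $R$. For a fixed $\kappa>0$ put
\begin{equation}\label{eq:b}
b_\ell:=\big(\tfrac12\,\epsilon\,\kappa\,p_w(|\mu|)\,\sigma_\ell(R)\big)^{1/(N+1)},\qquad \ell=1,\dots,\operatorname{rank}R .
\end{equation}
Choose points $z_\epsilon\to\mu$ with $\mre z_\epsilon=\alpha_\epsilon(P_\epsilon)$. Write the eigenvalues of $P_\epsilon$ that tend to $\mu$, with multiplicity, as $z_\epsilon-r_j+\ii y_j$. They are interior points of $\Lambda_\epsilon(P_\epsilon)$, so $r_j>0$. We define $\delta>0$, which tends to zero, by
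\begin{equation}\label{eq:delta}
\delta^2:=\sum_j\big(\kappa r_j+\tfrac12y_j^2\big).
\end{equation}

\begin{theorem}[Cost of Splitting]\label{thm:cost}
In this setting the following hold, with $\phi_k:=k\pi/(N+1)$.
\begin{enumerate}
\item $\delta^2\ge(1-o(1))(N+1)\sum_\ell b_\ell^2$.
\item Suppose that $\delta^2=(1+o(1))(N+1)\sum_\ell b_\ell^2$. Then, up to ordering and errors $o(\delta)$, the list of the $y_j$ is the list
\[
2b_\ell\cos\phi_k,\qquad \ell=1,\dots,\operatorname{rank}R,\quad k=1,\dots,N,
\]
padded with zeros. If $2b_\ell\cos\phi_k$ occurs only once in the padded list, the corresponding eigenvalue satisfies
\[
r_j=\frac{4b_\ell^2\sin^2\phi_k}{(N+1)\kappa}+o(\delta^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the assertions along a subsequence of an arbitrary subsequence.

1. Let $G_\epsilon(z):=[w_mz^2\ \ w_cz\ \ w_k]^T\otimes P_\epsilon(z)^{-1}$, and define $G$ from $P$ in the same way. By \eqref{eq:ps}, we have $\|G_\epsilon(z)\|_2<1/\epsilon$ for $\mre z>\mre z_\epsilon$.

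Fix a closed disk $\mathcal D$ centered at $\mu$ that contains no other eigenvalue of $P$. Let $\widetilde G_\epsilon$ be the sum of the principal parts of $G_\epsilon$ in $\mathcal D$. Cauchy's formula on the circle of half the radius bounds $\widetilde G_\epsilon$ on and outside $\partial\mathcal D$, uniformly in $\epsilon$. The maximum principle then bounds $G_\epsilon-\widetilde G_\epsilon$ uniformly in $\mathcal D$. Hence there is $\epsilon'=\epsilon(1+O(\epsilon))$ such that the supremum of $\|\epsilon'\widetilde G_\epsilon(z)\|_2$ over $\mre z\ge\mre z_\epsilon$ is less than one.

Every quadratic matrix polynomial with invertible $M$ satisfies
\begin{equation}\label{eq:comp}
P(z)^{-1}=\begin{bmatrix}0&I\end{bmatrix}(zI-\cA)^{-1}\begin{bmatrix}M^{-1}\\0\end{bmatrix},\qquad
\cA:=\begin{bmatrix}-M^{-1}C&-M^{-1}K\\ I&0\end{bmatrix}.
\end{equation}
The principal parts of $z^k(zI-\cA)^{-1}$ in $\mathcal D$ add up to $\cA^k(zI-\cA)^{-1}\Pi$, where $\Pi$ is the spectral projector for $\mathcal D$. Applying this to $P_\epsilon$, we obtain
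\[
\epsilon'\widetilde G_\epsilon(z_\epsilon+s)=U(sI-A)^{-1}V,
\]
where $A$ has exactly the eigenvalues $-r_j+\ii y_j$. Write $A=S-D$ with $S$ skew-Hermitian and $D$ Hermitian. By the bounded real lemma we may assume that
\begin{equation}\label{eq:brl}
2D\succeq U^*U+VV^* .
\end{equation}

We have $\tr D=\sum_jr_j\le\delta^2/\kappa$, so $D=O(\delta^2)$. Moreover $\|D\|_F^2-\|S\|_F^2=\mre\tr A^2=\sum_j(r_j^2-y_j^2)$. Therefore $\kappa\tr D+\frac12\|S\|_F^2=\delta^2+O(\delta^4)$. Along a subsequence, the bounded matrices
\[
S/\delta,\qquad \kappa D/\delta^2,\qquad \sqrt{\kappa/2}\;U/\delta,\qquad \sqrt{\kappa/2}\;V/\delta
\]
converge to limits $\widehat S,\widehat D,\widehat U,\widehat V$. We have $A/\delta\to\widehat S$, and
\begin{equation}\label{eq:limit}
\widehat D\succeq\widehat U^*\widehat U+\widehat V\widehat V^*,\qquad \tr\widehat D+\tfrac12\|\widehat S\|_F^2=1 .
\end{equation}

Let $G^{[j]}$ be the coefficient of $(z-\mu)^{-j}$ in the Laurent series of $G$ at $\mu$. For $j\ge1$,
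\[
UA^{j-1}V=\frac{\epsilon'}{2\pi\ii}\oint_{\partial\mathcal D}(z-z_\epsilon)^{j-1}G_\epsilon(z)\,dz=\epsilon\,\big(G^{[j]}+o(1)\big),
\]
and so
\[
\widehat U\widehat S^{j-1}\widehat V=\lim\frac{\kappa\epsilon}{2\delta^{j+1}}\big(G^{[j]}+o(1)\big).
\]
The matrix $G^{[N]}$ is nonzero, with singular values $p_w(|\mu|)\sigma_\ell(R)$. Thus $\epsilon/\delta^{N+1}$ has a finite limit, and $\widehat U\widehat S^{j-1}\widehat V=0$ for $j<N$. If this limit is zero, then $b_\ell/\delta\to0$ and part 1 is trivial. Otherwise the nonzero singular values of $\widehat U\widehat S^{N-1}\widehat V$ are $g_\ell^{N+1}$, where $g_\ell=\lim b_\ell/\delta$. Lemma~\ref{lem:chain} and \eqref{eq:limit} give $(N+1)\sum_\ell g_\ell^2\le1$, which is part 1.

2. Now $(N+1)\sum_\ell g_\ell^2=1$. So equality holds in Lemma~\ref{lem:chain}, and $\widehat D=\widehat U^*\widehat U+\widehat V\widehat V^*$. Hence $\widehat S$ is unitarily similar to the direct sum of a zero matrix and of $N\times N$ tridiagonal Toeplitz matrices with entries $(g_\ell,0,-g_\ell)$. The latter have the eigenvalues $2\ii g_\ell\cos\phi_k$. The first and last entries of a corresponding unit eigenvector have squared modulus $\frac2{N+1}\sin^2\phi_k$. Since $A/\delta\to\widehat S$, the claim on the $y_j$ follows.

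If the limiting eigenvalue is simple, the corresponding unit eigenvectors $v$ of $A$ converge, up to phase, to that of $\widehat S$. Since $r_j=v^*Dv$, we get $\kappa r_j/\delta^2\to4g_\ell^2\sin^2\phi_k/(N+1)$.
\end{proof}

\subsection{Polynomials that attain the bound}
The case of equality suggests a chain that loses energy only at its two ends, like the doubly terminated ladder of classical filter theory. Let $J_k$ be the nilpotent upper Jordan block of size $k$. For $b>0$ put
\[
T_k(b):=J_k-b^2J_k^T-\frac{b^2}{\kappa}\big(e_1e_1^T+e_ke_k^T\big),\qquad q_k(s;b):=\det(sI-T_k(b)).
\]

\begin{lemma}\label{lem:ladder}
For $\mre s>0$ we have $|q_k(s;b)|\ge2b^{k+1}/\kappa$. As $b\to0$, the eigenvalues of $T_k(b)$ are $O(b)$, and
\[
\tr T_k(b)=-2b^2/\kappa,\qquad \tr T_k(b)^2=-2(k-1)b^2+O(b^4).
\]
\end{lemma}

\begin{proof}
Let $d=b^2/\kappa$. Conjugation by $\operatorname{diag}(1,b,\dots,b^{k-1})$ turns $T_k(b)$ into $\widetilde T=b(J_k-J_k^T)-d(e_1e_1^T+e_ke_k^T)$. This gives the claims on eigenvalues and traces, and shows that $sI-\widetilde T$ is invertible for $\mre s>0$. By Cramer's rule, the vector $u=(sI-\widetilde T)^{-1}e_k$ has $u_1=b^{k-1}/q_k(s;b)\neq0$. Also
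\[
|u_k|\ \ge\ \mre\,u^*(sI-\widetilde T)u\ \ge\ d\,(|u_1|^2+|u_k|^2)\ \ge\ 2d\,|u_1||u_k| .
\]
Thus $u_k\ne0$ and $|u_1|\le1/(2d)$.
\end{proof}

\section{Problems with a non-degenerate minimizer}\label{sec:nondeg}
In this section $P(\lambda;\nu)$ has real coefficients that are real analytic in $\nu$, and $\nu$ ranges over a compact set $\underline\Omega\subset\mathbb R^{\mathsf d}$. We suppose that the spectral abscissa has a unique minimizer $\nu_*$ on $\underline\Omega$, and that $\nu_*$ is an interior point.

Let $\mu_1,\dots,\mu_L$ be the distinct rightmost eigenvalues of $P(\cdot\,;\nu_*)$ in the closed upper half-plane, with algebraic multiplicities $N_1,\dots,N_L$. For $\nu$ near $\nu_*$, the eigenvalues near $\mu_i$ form the $i$th \emph{cluster}. They are the roots of a factor
\[
\pi_i(z;\nu)=(z-c_i)^{N_i}+\sum_{k=2}^{N_i}a_{ik}\,(z-c_i)^{N_i-k}
\]
of $\det P(z;\nu)$. The mean $c_i(\nu)$ and the coefficients $a_{ik}(\nu)$ are real analytic. We regard them as real-valued if $\mu_i$ is real, and as complex-valued otherwise. Let $\Phi(\nu)$ be the vector formed by all $a_{ik}$ and by the differences $\mre c_i-\mre c_1$, $i\ge2$.

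On the set $\Phi=0$, near $\nu_*$, the spectral abscissa equals $\mre c_1$ and is minimal at $\nu_*$. If $\Phi$ is a submersion at $\nu_*$, there are therefore unique Lagrange multipliers $\theta_i\in\mathbb R$ with $\sum_i\theta_i=1$, and $\beta_{ik}$ (real when $\mu_i$ is real), such that
\[
\mathcal L(\nu):=\sum_i\theta_i\mre c_i(\nu)-\alpha_0^*-\sum_{i,k}\mre\big(\beta_{ik}a_{ik}(\nu)\big)
\]
satisfies $\nabla\mathcal L(\nu_*)=0$. Put $\beta_i:=\mre\beta_{i2}$ if $N_i\ge2$, and $\beta_i:=1$ if $N_i=1$. We call $\nu_*$ \emph{non-degenerate} if
\begin{enumerate}
\item every $\mu_i$ has geometric multiplicity one, and $p_w(|\mu_i|)>0$;
\item $\Phi$ is a submersion at $\nu_*$;
\item all $\theta_i$ and all $\beta_i$ are positive.
\end{enumerate}
The last two conditions are a constraint qualification and strict complementarity, of the kind used in \cite{BLOa}. By the first condition $\mu_i$ has index $N_i$, and its leading Laurent coefficient $R_i$ has rank one. We put
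\[
N:=\max_iN_i,\qquad \kappa_i:=\frac{\theta_i}{N_i\beta_i},\qquad
b_i:=\big(\tfrac12\,\epsilon\,\kappa_i\,p_w(|\mu_i|)\,\|R_i\|_2\big)^{1/(N+1)}\quad\text{if }N_i=N .
\]

\begin{theorem}[Minimal Value and Optimal Eigenvalues]\label{thm:nondeg}
Suppose that the unique minimizer $\nu_*$ is non-degenerate, and let $h:=\epsilon^{1/(N+1)}$. As $\epsilon\to0$,
\begin{equation}\label{eq:nondeg}
\alpha^*_\epsilon=\alpha_0^*+(N+1)\sum_{i\,:\,N_i=N}\beta_ib_i^2+o(h^2).
\end{equation}
If $\nu_\epsilon$ is any minimizer of $\alpha_\epsilon(P(\cdot\,;\nu))$ and $N_i=N$, the $i$th cluster at $\nu_\epsilon$ consists of simple eigenvalues $\lambda_1,\dots,\lambda_N$ with
\begin{align*}
\mri\lambda_k&=\mri c_i(\nu_\epsilon)+2b_i\cos\frac{k\pi}{N+1}+o(h),\\
\mre\lambda_k&=\alpha_\epsilon^*-\frac{4b_i^2}{(N+1)\kappa_i}\sin^2\frac{k\pi}{N+1}+o(h^2).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Lower bound.} By continuity and uniqueness, $\nu_\epsilon\to\nu_*$. Write the $i$th cluster at $\nu_\epsilon$ as $\alpha_\epsilon^*+\ii\mri c_i-r_{ij}+\ii y_{ij}$. Define $\delta_i$ by \eqref{eq:delta} with $\kappa=\kappa_i$, and let $\delta=\max_i\delta_i$. The members of the cluster differ from $c_i$ by $\ii y_{ij}+O(\delta^2)$. Hence
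\[
\mre c_i=\alpha_\epsilon^*-\frac1{N_i}\sum_jr_{ij},\qquad
a_{i2}=\frac12\sum_jy_{ij}^2+O(\delta^3),\qquad a_{ik}=O(\delta^3)\quad(k\ge3).
\]
Note also that $y_{i1}=0$ if $N_i=1$. It follows that $\Phi(\nu_\epsilon)=O(\delta^2)$ and
\[
\mathcal L(\nu_\epsilon)=\alpha_\epsilon^*-\alpha_0^*-\sum_i\beta_i\delta_i^2+O(\delta^3).
\]
Since $\Phi$ is a submersion, there is a point within $O(\delta^2)$ of $\nu_\epsilon$ where $\Phi=0$. At that point $\mathcal L\ge0$. As $\nabla\mathcal L(\nu_*)=0$, we deduce that $\mathcal L(\nu_\epsilon)\ge-o(\delta^2)$. Therefore
\begin{equation}\label{eq:budget1}
\alpha_\epsilon^*-\alpha_0^*\ \ge\ (1-o(1))\sum_i\beta_i\delta_i^2 .
\end{equation}
Part 1 of Theorem~\ref{thm:cost} now gives the lower bound in \eqref{eq:nondeg}.

\emph{Upper bound.} Fix $\vartheta>1$. Let $\widetilde b_i=\vartheta b_i$ if $N_i=N$, and $\widetilde b_i=\epsilon^{2/(2N+1)}$ otherwise. In the second case
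\begin{equation}\label{eq:small}
\widetilde b_i=o(h)\qquad\text{and}\qquad \epsilon=o\big(\widetilde b_i^{\,N_i+1}\big).
\end{equation}
We seek $\nu$ and a real number $x$ such that
\[
\pi_i(z;\nu)=q_{N_i}\big(z-x-\ii\mri c_i(\nu);\,\widetilde b_i\big)\qquad\text{for all }i,
\]
where $q_{N_i}$ is formed with $\kappa=\kappa_i$. This amounts to prescribing $\Phi(\nu)$, and the prescribed value is $O(h^2)$ by Lemma~\ref{lem:ladder}. So there is a solution $\nu=\nu_*+O(h^2)$, and it has $\mathcal L(\nu)=O(h^4)$. By the same lemma,
\[
\mre c_i=x-\frac{2\widetilde b_i^2}{N_i\kappa_i},\qquad a_{i2}=(N_i-1)\widetilde b_i^2+O(h^4),\qquad a_{ik}=O(h^3)\quad(k\ge3).
\]
Substitution into $\mathcal L$ gives $x=\alpha_0^*+\sum_i(N_i+1)\beta_i\widetilde b_i^2+O(h^3)$.

We claim that $\alpha_\epsilon(P(\cdot\,;\nu))\le x$ for small $\epsilon$. Otherwise, along a sequence, there are points $z\in\Lambda_\epsilon(P(\cdot\,;\nu))$ with $\mre z>x$, and by symmetry with $\mri z\ge0$. They are eigenvalues of polynomials that tend to $P(\cdot\,;\nu_*)$, so we may assume that $z\to\mu_i$ for some $i$. The function $\pi_iP^{-1}=\operatorname{adj}P/(\det P/\pi_i)$ is continuous at $(\mu_i,\nu_*)$, with value $R_i$. Thus Lemma~\ref{lem:ladder} yields
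\[
\epsilon\,p_w(|z|)\,\|P(z;\nu)^{-1}\|_2\ \le\ (1+o(1))\,\frac{\epsilon\,\kappa_i\,p_w(|\mu_i|)\,\|R_i\|_2}{2\,\widetilde b_i^{\,N_i+1}} .
\]
The right side tends to $\vartheta^{-(N+1)}$ or to zero, which contradicts \eqref{eq:ps}. Letting $\vartheta\downarrow1$ proves \eqref{eq:nondeg}.

\emph{Eigenvalues.} Together, \eqref{eq:nondeg}, \eqref{eq:budget1} and part 1 of Theorem~\ref{thm:cost} force
\begin{equation}\label{eq:tight}
\delta_i^2=(N+1)b_i^2+o(h^2)\quad\text{if }N_i=N,\qquad \delta_i^2=o(h^2)\quad\text{otherwise}.
\end{equation}
So part 2 of Theorem~\ref{thm:cost} applies to every cluster with $N_i=N$.
\end{proof}

The numbers $\cos(k\pi/(N+1))$ are the zeros of the Chebyshev polynomial of the second kind of degree $N$. Up to a translation and a scaling of the two axes, the optimal pattern thus depends only on $N$.

\begin{example}
For $P(\lambda;\nu)=\lambda^2+\nu\lambda+1$ we have $\nu_*=2$, $c_1=-\nu/2$ and $a_{12}=1-\nu^2/4$. Hence $\beta_1=1/2$ and $\kappa_1=1$. With $b=(\epsilon p_w(1)/2)^{1/3}$, the theorem gives
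\[
\alpha_\epsilon^*=-1+\tfrac32b^2+o(b^2),\qquad \nu_\epsilon=2-b^2+o(b^2).
\]
The robustly optimal oscillator is slightly underdamped.
\end{example}

\section{Application to damping optimization}\label{sec:damp}
We now fix real symmetric positive definite $M$ and $K$. We minimize the $\epsilon$-pseudospectral abscissa of $P_C(\lambda):=\lambda^2M+\lambda C+K$ over all real symmetric $C$. The optimal value $\alpha_\epsilon^*$ is a lower bound for every choice of the number, positions and viscosities of the dampers.

We write $\widehat K=M^{-1/2}KM^{-1/2}$, and likewise $\widehat C$ and $\widehat P_C$. The undamped frequencies $\omega_1\le\dots\le\omega_n$ are the square roots of the eigenvalues of $\widehat K$, and $\omega:=(\omega_1\cdots\omega_n)^{1/n}$. In this section, \eqref{eq:b}, \eqref{eq:delta} and $T_k(b)$ are used with $\mu=-\omega$ and $\kappa=\omega$.

\subsection{Critical dampings}
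The product of the eigenvalues of $P_C$ is $\omega^{2n}$. Hence $\alpha_0(P_C)\ge-\omega$, with equality exactly when all eigenvalues equal $-\omega$ \cite{FL}. In that case we call $C$ \emph{critical}. The next lemma is a real version of the factorization of nonnegative matrix polynomials \cite{GLR82}, in the special case that we need.

\begin{lemma}\label{lem:factor}
A real symmetric $C$ is critical if and only if $\widehat P_C(\lambda)=(\lambda I+Z^T)(\lambda I+Z)$, where $Z=\omega I+E$, the matrix $E$ is real and nilpotent, and $Z^TZ=\widehat K$. If $E$ has nilpotency index $k$, then $-\omega$ has index $2k$, with leading Laurent coefficient
\begin{equation}\label{eq:R}
R(C)=M^{-1/2}E^{k-1}(E^{k-1})^TM^{-1/2}\succeq0 .
\end{equation}
\end{lemma}

\begin{proof}
Sufficiency is clear, and \eqref{eq:R} follows by inverting the two factors. For necessity, we show by induction on $n$ that every monic real symmetric quadratic $Q(s)$ with determinant $s^{2n}$ equals $(sI+E^T)(sI+E)$ with $E$ real and nilpotent. This is then applied to $Q(s)=\widehat P_C(s-\omega)$.

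The matrix $Q(s)$ is positive definite for real $s\ne0$, and $Q(0)$ is singular. After an orthogonal change of basis, $Q(0)e_1=0$. Since $Q_{11}(s)\ge0$ on $\mathbb R$, we have
\[
Q(s)=\begin{bmatrix}s^2&s\,c^T\\ s\,c&Q_1(s)\end{bmatrix}
\]
for a constant vector $c$. The Schur complement $Q_1(s)-cc^T$ has determinant $s^{2n-2}$, so by induction it equals $(sI+E_1^T)(sI+E_1)$. Take $E=\left[\begin{smallmatrix}0&c^T\\0&E_1\end{smallmatrix}\right]$.
\end{proof}

For any positive $\omega_1,\dots,\omega_n$ there is a real triangular matrix with these singular values and with all diagonal entries equal to $\omega$. This special case of the Weyl--Horn theorem is known as the geometric mean decomposition \cite{JHL}. An orthogonal similarity makes the matrix satisfy $Z^TZ=\widehat K$. So critical dampings exist, and we may define
\[
m:=\min\{k\ge1\mid \omega I+E\text{ has singular values }\omega_1,\dots,\omega_n\text{ for some real }E\text{ with }E^k=0\}.
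\]
By Lemma~\ref{lem:factor}, the least index of a critical damping is $2m$. The set $\mathcal C_m$ of critical dampings of index $2m$ is the image of a compact set of matrices $E$, on which \eqref{eq:R} is continuous and nonzero. Hence
\[
\Gamma:=\min_{C\in\mathcal C_m}\tr R(C)^{2/(2m+1)}
\]
exists and is positive. Clearly $m\le n$, and $m=1$ exactly when all frequencies are equal. The next result says more about $m$.

\begin{proposition}\label{prop:m}
\leavevmode
\begin{enumerate}
\item If $\omega_1<\omega_n$, then $m\ge1+\max\{\rho,1/\rho\}$, where $\rho:=\log(\omega_n/\omega)/\log(\omega/\omega_1)$.
\item If $\omega_1<\omega<\omega_2$ or $\omega_{n-1}<\omega<\omega_n$, then $m=n$.
\item For each $k=3,\dots,n$, we have $m=k$ on a nonempty open set of frequency vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $Z=\omega I+E$ attain $m$, and let $v$ be a right singular vector for $\omega_n$. The span of $v,Ev,E^2v,\dots$ is invariant under $Z$ and has dimension $d\le m$. The restriction of $Z$ to it has determinant $\omega^d$, so $\omega^d\ge\omega_n\omega_1^{d-1}$. Hence $\rho\le m-1$. A singular vector for $\omega_1$ gives $1/\rho\le m-1$ in the same way.

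2. The quadratic form $v^T(Z^TZ-\omega^2I)v$ vanishes on $\ker E$, and it is definite on a hyperplane. So $\dim\ker E=1$.

3. Let $Z_k$ be a $k\times k$ unipotent matrix with singular values $2^{k-1},\frac12,\dots,\frac12$. By part 2 it has a single Jordan block. By part 1, we have $m\ge k$ for all frequency vectors close to the singular values of $Z_k\oplus I_{n-k}$. Perturb $I_{n-k}$ slightly to a unipotent matrix whose Jordan blocks have size three, except for at most one smaller block.

The real similarity class of the resulting $n\times n$ matrix has dimension $n^2-\sum\min\{a,a'\}$, summed over the sizes of all ordered pairs of Jordan blocks. Consider the members of the class that split orthogonally into parts of sizes $n_1,n_2\ge1$, for a given division of the blocks into two groups. The splitting depends on $n_1n_2$ parameters. These members therefore have codimension at least $\sum(aa'-2\min\{a,a'\})$, where $a$ runs over the block sizes of the first group and $a'$ over those of the second. Every term is positive, because $\max\{a,a'\}\ge3$. So there are matrices $Z$ arbitrarily close to $Z_k\oplus I_{n-k}$ that satisfy $(Z-I)^k=0$ and commute with no symmetric matrices other than multiples of $I$.

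For such a $Z$, let $Z_{Y,\tau}=\tau YZY^{-1}$. We claim that the map $(Y,\tau)\mapsto Z_{Y,\tau}^TZ_{Y,\tau}$ into the symmetric matrices is a submersion at $(I,1)$. A symmetric $W$ that is orthogonal to the range of the derivative satisfies $ZWZ^T=WZ^TZ$ and $\tr(WZ^TZ)=0$. Then $ZWZ^T$ is symmetric, has zero trace and commutes with $Z$. Hence $W=0$, as claimed. Consequently $m\le k$ for all frequency vectors close to the singular values of $Z$.
\end{proof}

\subsection{Deformation of a critical damping}
We have to split the eigenvalue $-\omega$ as in Lemma~\ref{lem:ladder} without changing $M$ or $K$. Call $C$ \emph{irreducible} if the only real symmetric matrices that commute with both $\widehat C$ and $\widehat K$ are the multiples of $I$. Call the frequencies \emph{non-resonant} if no nonempty proper subcollection of them has geometric mean $\omega$.

If a critical $C$ is reducible, then $\widehat P_C$ splits orthogonally into smaller polynomials whose only eigenvalue is $-\omega$. The frequencies of each part then have geometric mean $\omega$. So for non-resonant frequencies every critical damping is irreducible.

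Let $C$ be critical, let $\cA$ be as in \eqref{eq:comp}, and let $\mathcal B=\left[\begin{smallmatrix}0&M\\M&C\end{smallmatrix}\right]$. The matrices $\mathcal B$ and $\mathcal B\cA$ are symmetric. By the real canonical form of such a pair \cite[Theorem 6.1.5]{GLR05}, there is a real invertible $Y$ with
\[
Y^{-1}\cA Y=T:=-\omega I+\bigoplus_jJ_{k_j},\qquad Y^T\mathcal BY=H:=\bigoplus_j\eta_jF_{k_j}.
\]
Here $\eta_j=\pm1$, and $F_k$ is the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere. With $X:=[0\ \ I]\,Y$, equation \eqref{eq:comp} gives
\begin{equation}\label{eq:triple}
P_C(z)^{-1}=X(zI-T)^{-1}HX^T,\qquad Y=\begin{bmatrix}XT\\X\end{bmatrix},\qquad MXT^2+CXT+KX=0 .
\end{equation}

\begin{lemma}\label{lem:deform}
Let $C$ be critical and irreducible. Let $T'$ be a real matrix close to $T$, such that $T'H$ is symmetric and $\det T'=\omega^{2n}$. Then there are a real $X'$ and a real symmetric $C'$, tending to $X$ and $C$ as $T'\to T$, such that $P_{C'}(z)^{-1}=X'(zI-T')^{-1}HX'^T$.
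\end{lemma}

\begin{proof}
Replacing $X$ by $M^{1/2}X$, we may assume that $M=I$. Consider the three symmetric matrix equations
\begin{equation}\label{eq:moments}
X'T'^{-1}HX'^T+\tau K^{-1}=0,\qquad X'HX'^T=0,\qquad X'T'HX'^T=I
\end{equation}
in the unknowns $X'$ and $\tau\in\mathbb R$. Evaluating \eqref{eq:triple} at zero and expanding it at infinity shows that $(X,1)$ is a solution for $T'=T$.

Let a triple $(W_{-1},W_0,W_1)$ of symmetric matrices be orthogonal to the range of the derivative with respect to $(X',\tau)$ at this solution. Then $\sum_jW_jXT^j=0$ and $\tr(W_{-1}K^{-1})=0$. Multiplying the first identity by $T$ and using \eqref{eq:triple}, we obtain
\[
(W_0-W_1C)XT+(W_{-1}-W_1K)X=0 .
\]
As $Y$ is invertible, $W_0=W_1C$ and $W_{-1}=W_1K$. These products are symmetric, so $W_1$ commutes with $C$ and $K$, and is a multiple of $I$. The trace condition gives $W_1=0$. The derivative is therefore onto, and the implicit function theorem yields a solution $(X',\tau)$ of \eqref{eq:moments} that tends to $(X,1)$.

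The matrix $Y'=\left[\begin{smallmatrix}X'T'\\X'\end{smallmatrix}\right]$ is invertible, and
\[
Y'T'Y'^{-1}=\begin{bmatrix}-C'&-K'\\I&0\end{bmatrix},\qquad X'=[0\ \ I]\,Y',\qquad Y'HX'^T=\begin{bmatrix}I\\0\end{bmatrix}
\]
for some real $C'\to C$ and $K'\to K$. By \eqref{eq:comp}, the symmetric matrix $X'(zI-T')^{-1}HX'^T$ is the inverse of $z^2I+zC'+K'$. So $C'$ is symmetric, and $z=0$ gives $K'=K/\tau$. Finally, $\det K'=\det T'=\det K$ forces $\tau=1$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $C$ be critical and irreducible, of index $N$, and define $b_\ell$ by \eqref{eq:b} with $R=R(C)$. For every $\vartheta>1$ there are real symmetric matrices $C'$, tending to $C$ as $\epsilon\to0$, with
\[
\alpha_\epsilon(P_{C'})\le-\omega+(\vartheta^2+o(1))\,\frac{N+1}{2n\omega}\sum_\ell b_\ell^2 .
\]
\end{proposition}

\begin{proof}
Partition $X$ into blocks $X_j$ according to $T$, and let $v_j$ be the first column of $X_j$. The $v_j$ are linearly independent, because the vectors $\left[\begin{smallmatrix}-\omega v_j\\v_j\end{smallmatrix}\right]$ are columns of $Y$. By \eqref{eq:triple}, it follows that $N=\max_jk_j$ and $R(C)=\sum_{k_j=N}\eta_jv_jv_j^T$. Since $R(C)\succeq0$, all signs in this sum are positive.

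List the blocks of size $N$ first. A change of basis $O\otimes I_N$ among them, with $O$ orthogonal, preserves $T$ and $H$. By a singular value decomposition we may thus assume that their vectors $v_j$ are mutually orthogonal, with $\|v_j\|^2=\sigma_j(R(C))$.

Let $h=\epsilon^{1/(N+1)}$. Put $\widetilde b_j=\vartheta b_j$ if $k_j=N$, and $\widetilde b_j=\epsilon^{2/(2N+1)}$ otherwise. For the smaller blocks \eqref{eq:small} holds, with $k_j$ in place of $N_i$. Let
\[
T'=xI+\bigoplus_jT_{k_j}(\widetilde b_j).
\]
Then $T'H$ is symmetric. By the implicit function theorem there is $x=-\omega+O(h^2)$ with $\det T'=\omega^{2n}$. Lemma~\ref{lem:ladder} gives
\[
\log\det T'=2n\log|x|+\omega^{-2}\sum_j(k_j+1)\widetilde b_j^2+O(h^3),
\]
and hence
\[
x=-\omega+\frac1{2n\omega}\sum_j(k_j+1)\widetilde b_j^2+O(h^3).
\]

Take $X'$ and $C'$ from Lemma~\ref{lem:deform}. It remains to show that $\alpha_\epsilon(P_{C'})\le x$ for small $\epsilon$. Otherwise, along a sequence, there are points $z\in\Lambda_\epsilon(P_{C'})$ with $\mre z>x$, and necessarily $z\to-\omega$. The adjugate of $(z-x)I-T_k(\widetilde b_j)$ tends to $e_1e_k^T$. Therefore
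\[
\epsilon\,p_w(|z|)\,P_{C'}(z)^{-1}=\sum_j\frac{\epsilon\,p_w(|z|)}{q_{k_j}(z-x;\widetilde b_j)}\big(\eta_jv_jv_j^T+o(1)\big).
\]
By Lemma~\ref{lem:ladder}, the scalar factor is $o(1)$ if $k_j<N$. If $k_j=N$, its modulus is at most $(\vartheta^{-(N+1)}+o(1))/\|v_j\|^2$. By the orthogonality of these $v_j$, the sum has norm at most $\vartheta^{-(N+1)}+o(1)$. This contradicts \eqref{eq:ps}.
\end{proof}

\subsection{The minimal pseudospectral abscissa}
We can now prove the main result on damping. Put
\[
h:=\epsilon^{1/(2m+1)},\qquad \gamma:=\frac{2m+1}{2n\omega}\,\Gamma\,\Big(\frac{\omega\,p_w(\omega)}2\Big)^{2/(2m+1)} .
\]

\begin{theorem}[Robust Critical Damping]\label{thm:damp}
Let $M$ and $K$ be real symmetric positive definite. For small $\epsilon$, the minimum $\alpha_\epsilon^*$ of $\alpha_\epsilon(P_C)$ over all real symmetric $C$ is attained. The minimizers $C_\epsilon$ remain bounded as $\epsilon\to0$, and the following hold.
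\begin{enumerate}
\item We have $(\gamma-o(1))h^2\le\alpha_\epsilon^*+\omega=O(h^2)$. Every accumulation point of the $C_\epsilon$ lies in $\mathcal C_m$.
\item If the frequencies are non-resonant, then
\[
\alpha_\epsilon^*=-\omega+\gamma h^2+o(h^2).
\]
If moreover $C_\epsilon\to C$ along a sequence, then $\tr R(C)^{2/(2m+1)}=\Gamma$. Up to errors $o(h)$, the imaginary parts of the eigenvalues of $P_{C_\epsilon}$ are
\[
2\big(\tfrac12\,\epsilon\,\omega\,p_w(\omega)\,\sigma_\ell(R(C))\big)^{1/(2m+1)}\cos\frac{k\pi}{2m+1},\qquad
1\le\ell\le\operatorname{rank}R(C),\quad 1\le k\le2m,
\]
padded with zeros.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Take $C\in\mathcal C_m$ and split $\widehat P_C$ orthogonally into irreducible parts. Each part is critical, has geometric mean frequency $\omega$, and has index at most $2m$. For every $C'$ we have $\sigma_{\min}(\widehat P_{C'}(z))\le\|M^{-1}\|_2\,\sigma_{\min}(P_{C'}(z))$. Applying Proposition~\ref{prop:upper} to each part, with the tolerance $\epsilon\|M^{-1}\|_2$, we get $\alpha_\epsilon^*+\omega=O(h^2)$. In the non-resonant case we apply the proposition directly to a damping that attains $\Gamma$, and let $\vartheta\downarrow1$. This gives $\alpha_\epsilon^*+\omega\le(\gamma+o(1))h^2$.

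\emph{Compactness.} If $\alpha_0(P_C)\le-\omega/2$, the eigenvalues $\lambda_j$ of $P_C$ have moduli at least $\omega/2$ and product $\omega^{2n}$, so they are uniformly bounded. As $\sum_j\lambda_j^2=\tr\cA^2=\|\widehat C\|_F^2-2\tr\widehat K$, these matrices $C$ form a bounded set. Hence minimizers exist for small $\epsilon$, and they remain bounded. By continuity, every accumulation point is critical.

\emph{Lower bound.} Let $C_\epsilon\to C$ along a sequence, and let $N\ge2m$ be the index of $C$. Put $t=\alpha_\epsilon^*+\omega>0$, and write the eigenvalues of $P_{C_\epsilon}$ as $\alpha_\epsilon^*-r_j+\ii y_j$. Their product is $\omega^{2n}$, so
\[
\sum_j\log\frac{(\omega-t+r_j)^2+y_j^2}{(\omega-t)^2}=4n\log\frac{\omega}{\omega-t}.
\]
Here $r_j>0$, and $r_j,y_j,t\to0$. With $\delta$ as in \eqref{eq:delta}, the left side is $(2+o(1))\delta^2/\omega^2$ and the right side is $(4n+o(1))t/\omega$. Theorem~\ref{thm:cost} yields
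\begin{equation}\label{eq:budget2}
t=(1+o(1))\frac{\delta^2}{2n\omega}\ \ge\ (1-o(1))\,\frac{N+1}{2n\omega}\Big(\frac{\epsilon\,\omega\,p_w(\omega)}2\Big)^{2/(N+1)}\tr R(C)^{2/(N+1)} .
\end{equation}
Since $t=O(h^2)$, we must have $N=2m$. This proves part 1.

In the non-resonant case, comparison with the upper bound shows that $C$ attains $\Gamma$ and that \eqref{eq:budget2} is asymptotically an equality. Part 2 of Theorem~\ref{thm:cost} then gives the imaginary parts.
\end{proof}

Thus robustness selects among the critical dampings in two steps. It first minimizes the size of the largest Jordan block. For non-resonant frequencies it then minimizes a Schatten quasi-norm of $R(C)$. When $m<n$, the selected systems have several Jordan blocks, so they lie outside the scope of Theorem~\ref{thm:nondeg}. By Proposition~\ref{prop:m}, each of the exponents $2/7,\,2/9,\dots,2/(2n+1)$ occurs on an open set of systems of size $n\ge3$.

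\begin{remark}
Non-resonance cannot be dropped from part 2. Let $K=M=\operatorname{diag}(1,2)$. Then $\omega=m=1$, the only critical damping is $2M$, and $R=M^{-1}$, so $b_1\neq b_2$. Suppose that $t/h^2\to\gamma$ along a sequence, where $t=\alpha^*_\epsilon+1$. By \eqref{eq:budget2} and Theorem~\ref{thm:cost}, for $\ell=1,2$ there is an eigenvalue with $y=b_\ell+o(h)$ and $r=b_\ell^2+o(h^2)$. A nonreal eigenvalue with eigenvector $v$ has squared modulus $v^*Kv/v^*Mv=1$. Hence $t=\frac32b_\ell^2+o(h^2)$ for both values of $\ell$, which is impossible.
\end{remark}

Passive dampers, such as those in \cite{MM}, produce positive semidefinite matrices $C$. A critical damping need not be semidefinite \cite{AGZ}, but the theorem carries over in the following cases.

\begin{corollary}[Semidefinite Damping]
\leavevmode
\begin{enumerate}
\item If $(n-1)\sum_j(\omega_j^2/\omega^2-1)<2n$, the minimizers in Theorem~\ref{thm:damp} are positive definite for small $\epsilon$.
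\item There is an open dense set of pairs $(M,K)$ with the following property. If a pair in this set has a positive semidefinite critical damping, then the conclusions of part 2 of Theorem~\ref{thm:damp} hold for the minimization over $C\succeq0$, with $m$ and $\Gamma$ formed from the positive semidefinite critical dampings only.
\end{enumerate}
\end{corollary}

\begin{proof}
1. A critical damping has $\widehat C=2\omega I+E+E^T$ with $\|E\|_F^2=\sum_j(\omega_j^2-\omega^2)$. The matrix $E+E^T$ has zero trace and squared Frobenius norm $2\|E\|_F^2$. Hence $\|E+E^T\|_2^2\le\frac{2(n-1)}n\|E\|_F^2<4\omega^2$. So all critical dampings are positive definite, and the minimizers accumulate only at these.

2. For $1\le k\le n$, let $\Gamma_k^+(M,K)\in[0,\infty]$ be the infimum of $\tr R^{2/(2k+1)}$, with $R$ the matrix in \eqref{eq:R}, over all real $Z=\omega I+E$ with $E^k=0$, $Z^TZ=\widehat K$ and $Z+Z^T\succeq0$. Define $\Gamma_k^\circ$ in the same way with $Z+Z^T\succ0$. The functions $\Gamma_k^\circ$ are semialgebraic. They are therefore all continuous on some open dense set, from which we remove the resonant pairs.

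Let $E$ be feasible for $\Gamma_k^+(M,K)$, and let $0<\tau<1$. Then $\tau E$ is feasible for $\Gamma_k^\circ(M,K_\tau)$, for a matrix $K_\tau$ that tends to $K$ as $\tau\uparrow1$. So $\Gamma_k^\circ=\Gamma_k^+$ on our set. The lower bound in the proof of Theorem~\ref{thm:damp} now applies with a semidefinite limit $C$. The matching upper bound follows from Proposition~\ref{prop:upper}, applied to positive definite critical dampings that nearly attain the infimum.
\end{proof}

We close the section with two cases in which the constant has a closed form.

\begin{example}
Let $n=2$ and $\omega_1<\omega_2$. The frequencies are non-resonant, $m=2$, and $R(C)$ has rank one. Whatever $M$, $K$ and $w$ are, the ratio of the two damped frequencies of the optimal system tends to
\[
\frac{\cos(\pi/5)}{\cos(2\pi/5)}=\frac{3+\sqrt5}2 .
\]
If $M=I$, then $\sigma_1(R(C))=\|E\|_F^2=(\omega_2-\omega_1)^2$, and
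\[
\alpha_\epsilon^*=-\omega+\frac5{4\omega}\Big(\frac{\epsilon\,\omega\,p_w(\omega)\,(\omega_2-\omega_1)^2}2\Big)^{2/5}+o(\epsilon^{2/5}).
\]
In comparison, the critical damping itself loses order $\epsilon^{1/4}$.
\end{example}

\begin{example}
Consider $n\ge2$ identical oscillators with one additional spring, that is, $M=I$ and $K=I+vv^T$ with $v\ne0$. Here $\omega^{2n}=1+\|v\|^2$, the frequencies are non-resonant, and $m=n$ by Proposition~\ref{prop:m}.

After an orthogonal similarity, any $Z$ as in Lemma~\ref{lem:factor} is upper triangular, and $Z^TZ=I+uu^T$. The first two leading principal minors give $u_1^2=\omega^2-1$ and $u_2^2=\omega^2(\omega^2-1)$. Since $\omega Z_{12}=u_1u_2$, we find $|Z_{12}|=\omega^2-1$. The trailing block $Z'$ of $Z$ satisfies $Z'^TZ'=I+u'u'^T/\omega^2$, where $u'=(u_2,\dots,u_n)^T$. By induction, all superdiagonal entries of $Z$ have modulus $\omega^2-1$. Hence $R(C)$ has rank one and norm $(\omega^2-1)^{2n-2}$, and
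\[
\alpha_\epsilon^*=-\omega+\frac{2n+1}{2n\omega}\Big(\frac{\epsilon\,\omega\,p_w(\omega)\,(\omega^2-1)^{2n-2}}2\Big)^{2/(2n+1)}+o\big(\epsilon^{2/(2n+1)}\big).
\]
\end{example}

\section{Comparison with the linearization}\label{sec:lin}
Let $\alpha^{\mathsf{st}}_\epsilon(\cA)$ be the largest real part of a point $z$ with $\sigma_{\min}(zI-\cA)\le\epsilon$. An example in \cite[Section 6]{MM} shows that minimizing this quantity for the companion matrix $\cA(\nu)$ in \eqref{eq:comp} can give quite different parameters and values from the polynomial problem. For small $\epsilon$ we can quantify the difference.

Theorems~\ref{thm:cost} and~\ref{thm:nondeg} hold for $\alpha_\epsilon^{\mathsf{st}}$ and real analytic families of real matrices, with the same proofs. One replaces $P(z)$ by $zI-\cA$, the function $G$ by the resolvent, and $p_w$ by $1$.

In the setting of Theorem~\ref{thm:nondeg}, let $u_i$ be a unit left eigenvector of $P(\cdot\,;\nu_*)$ for $\mu_i$. With $M$ and $C$ evaluated at $\nu_*$, put
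\[
\chi_i:=\sqrt{1+|\mu_i|^2}\ \big\|u_i^*\begin{bmatrix}M&\mu_iM+C\end{bmatrix}\big\|_2 .
\]

\begin{theorem}
Suppose that the hypotheses of Theorem~\ref{thm:nondeg} hold.
\begin{enumerate}
\item Its conclusions hold for the minimization of $\alpha^{\mathsf{st}}_\epsilon(\cA(\nu))$, with $\chi_i$ in place of $p_w(|\mu_i|)$.
\item Suppose that $N_1>N_i$ for all $i\ge2$. Let $\nu^{\mathsf{st}}$ minimize $\alpha^{\mathsf{st}}_{\epsilon_1}(\cA(\nu))$, where $\epsilon_1:=\epsilon\,p_w(|\mu_1|)/\chi_1$. Then
\[
\alpha_\epsilon(P(\cdot\,;\nu^{\mathsf{st}}))=\alpha_\epsilon^*+o\big(\epsilon^{2/(N+1)}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. The eigenvalues, their multiplicities and the multipliers are the same for both problems. The identity
\[
(zI-\cA)^{-1}=\begin{bmatrix}zI\\I\end{bmatrix}P(z)^{-1}\begin{bmatrix}M&zM+C\end{bmatrix}-\begin{bmatrix}0&I\\0&0\end{bmatrix}
\]
shows that the leading Laurent coefficient of the resolvent at $\mu_i$ has norm $\chi_i\|R_i\|_2$.

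2. Let $h=\epsilon^{1/(N+1)}$ and $x=\alpha^{\mathsf{st}}_{\epsilon_1}(\cA(\nu^{\mathsf{st}}))$. By part 1, $x=\alpha_\epsilon^*+o(h^2)$. Fix $\xi>0$, and suppose that along a sequence there are points $z\in\Lambda_\epsilon(P(\cdot\,;\nu^{\mathsf{st}}))$ with $\mre z\ge x+\xi h^2$. As before, we may assume that $z\to\mu_i$.

Let $A=S-D$, $U$ and $V$ be the matrices from the proof of Theorem~\ref{thm:cost}, for the $i$th cluster of $\cA(\nu^{\mathsf{st}})$ and the tolerance $\epsilon_1$. For a unit vector $e$ and $u=(sI-A)^{-1}Ve$ with $\mre s\ge0$, inequality \eqref{eq:brl} gives
\[
2\mre s\,\|u\|^2+\|Uu\|^2\le2\|V^*u\|-\|V^*u\|^2\le1 .
\]
As $\|U\|_2^2\le2\tr D$, we get $\|Uu\|^2\le(1+\mre s/\tr D)^{-1}$. Consequently
\[
\epsilon_1\|(zI-\cA(\nu^{\mathsf{st}}))^{-1}\|_2\le\big(1+\xi h^2/\tr D\big)^{-1/2}+o(1).
\]
We have $\tr D\le\delta_i^2/\kappa_i$. By \eqref{eq:tight}, the right side therefore has upper limit less than one if $i=1$, and tends to zero otherwise.

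Multiplying both inverses by $\pi_i(z;\nu^{\mathsf{st}})$ shows that the ratio of $\epsilon\,p_w(|z|)\|P(z;\nu^{\mathsf{st}})^{-1}\|_2$ to the left side has a finite limit, which equals one if $i=1$. In either case we contradict \eqref{eq:ps}. Since $\xi$ is arbitrary, the claim follows.
\end{proof}

So if one cluster is larger than all others, the linearization gives asymptotically optimal parameters once its tolerance has been rescaled.

\begin{example}
The matrix version also applies to the family $J_N+(-\nu_1,\nu_1,\nu_2,\dots,\nu_{N-1})^Te_1^T$ with $N\ge2$, whose spectral abscissa has the unique minimizer $\nu_*=0$ \cite{BLOb}. Its characteristic polynomial is $\lambda^N+\nu_1\lambda^{N-1}-\sum_{k=2}^N\nu_{k-1}\lambda^{N-k}$. Hence $c_1=-\nu_1/N$ and $a_{1k}=-\nu_{k-1}+O(\|\nu\|^2)$. This gives $\beta_1=1/N$ and $\kappa_1=1$, and $R_1=e_1e_N^T$. On any compact neighborhood of zero, the minimal $\epsilon$-pseudospectral abscissa is therefore
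\[
(1+o(1))\,\frac{N+1}N\Big(\frac\epsilon2\Big)^{2/(N+1)} .
\]
\end{example}

\section{Concluding Remarks}\label{sec:conc}
We have determined the leading term of $\alpha_\epsilon^*-\alpha_0^*$ at a unique non-degenerate minimizer, and for unrestricted symmetric damping with non-resonant frequencies. For resonant frequencies we have the exact order and a lower bound on the constant, but not its value. All results are asymptotic for fixed data, and the error terms are not claimed to be uniform in $n$, $M$ or $K$.

Two further cases remain open. One is the minimization over all positive semidefinite dampings when none of them is critical. The other concerns real symmetric perturbations of the coefficients. Our upper bounds remain valid for these, but the lower bound uses complex perturbations through \eqref{eq:ps}, and the exponent may be different.

\end{document}
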